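# Causal Discovery with Hidden Confounders Is Governed by the Bonds of the Super-Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Korchemna and Szeider showed that a super-structure with small edge-cuts makes constraint-based causal discovery fixed-parameter tractable, provided that no common cause is hidden. We determine which super-structures remain useful without this proviso. The answer is given by the *bond rank* $\rho$, the largest number of edges of a forest contained in a minimal edge-cut.

For every connected super-structure on $n\ge3$ variables with domain size $B$, and with $k=\min\{\rho,n-2\}$, we prove that (i) the worst-case size of a smallest separating set is exactly $k$, (ii) every algorithm needs conditioning sets of size at least $k$ and at least $B^k$ queries in the fine-grained oracle model, and (iii) a new algorithm learns the Markov equivalence class from $\mathcal O((8B)^kn^3)$ queries, none of which conditions on more than $k$ variables. In particular, conditioning sets of bounded size suffice precisely for the classes that exclude a theta graph as a minor.

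## 1 Introduction

Constraint-based algorithms reconstruct a causal graph from conditional independence tests. A test that conditions on $m$ variables with domain size $B$ has to account for $B^m$ assignments, so large conditioning sets are expensive. Ganian *et al.* [2024] captured this cost in the *fine-grained oracle model*, where each query concerns one assignment. They studied how the cost depends on a *super-structure*, an undirected graph supplied by an expert that lists the pairs of variables which may be directly related. If any two of its vertices can be separated by deleting $\lambda$ edges, then separating sets of size $2\lambda^2$ exist and can be found in fixed-parameter time.

These guarantees assume that all common causes are measured. Yet an expert who knows that two variables may be directly related often cannot say whether one causes the other, whether they share a hidden cause, or both. We therefore allow each edge of the super-structure to stand for any of these possibilities, and ask three questions.

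**Q1** *Which super-structures guarantee small separating sets in the presence of hidden confounders?*

**Q2** *What does causal discovery cost on a given super-structure, whatever algorithm is used?* An algorithm might infer that two variables can be separated without ever testing a separating set, so Q1 does not settle this.

**Q3** *When small separating sets are guaranteed, can they be found in fixed-parameter time?* With confounders, a separating set may consist of variables that are far from the separated pair and from each other.

### 1.1 Results

A *bond* of a connected graph $G$ is the set of edges between the two sides of a partition $(V_1,V_2)$ of its vertices into nonempty connected sets. We define the *bond rank* $\rho(G)$ as the largest number of edges of a forest contained in a bond, and put
$$k(G)=\min\{\rho(G),\,n-2\}.$$

**Addressing Q1:** On every connected super-structure $G$, the worst-case size of a smallest separating set is exactly $k(G)$ (Theorem 4). Small edge-cuts and small degree no longer help: a ladder has maximum degree 3, but its $n/2$ rungs form a bond. Up to a constant factor, the same formula holds for ordinary acyclic digraphs in which some vertices are unmeasured (Proposition 5). This is the subject of Section 3.

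**Addressing Q2:** On every such $G$, every correct algorithm makes, in the worst case, at least $B^{k(G)}$ queries that condition on at least $k(G)$ variables (Theorem 6). We also show that fixed-parameter tractability is impossible if the super-structure is withheld (Proposition 7) or if a single selection variable is allowed (Proposition 8). Section 4 contains these lower bounds.

**Addressing Q3:** In Section 5 we give an algorithm that performs $\mathcal O(8^{k(G)}n^3)$ tests, each conditioning on at most $k(G)$ variables (Theorem 12). Thus, on each individual super-structure, the size of its conditioning sets is exactly optimal, and its number of queries is polynomial in the optimum and $n$. The condition of Ganian *et al.* excludes a multigraph $\theta_t$, consisting of $t$ parallel edges, as an *immersion*. With hidden confounders, the right condition is to exclude it as a *minor* (Corollary 13).

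### 1.2 Related Work

The standard algorithm for hidden confounders is FCI [Spirtes *et al.*, 2000; Zhang, 2008], which may perform exponentially many tests. The algorithm closest to ours is FCI+ [Claassen *et al.*, 2013]. It performs $\mathcal O(n^{2(d+2)})$ tests when the maximal ancestral graph has degree $d$, and we borrow its idea of closing a set under previously found separating sets. However, FCI+ conditions on the whole closure, whose size it does not control. Moreover, $d$ can be $n-1$ even when the super-structure is a path.

Chen *et al.* [2021] note that ancestral graphs of bounded degree can require large separating sets. They bound the size of *local* separators when there are at most three short paths between any two non-adjacent vertices. Kocaoglu [2023] describes what can be learned from small conditioning sets. Upper and lower bounds on the number of tests, counted at unit cost, are given by Mokhtarian *et al.* [2024] and Franquesa Monés *et al.* [2026]. Separating sets in a known graph are treated by Tian *et al.* [1998] and van der Zander *et al.* [2019].

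Large bonds have been studied in algorithmic graph theory [Duarte *et al.*, 2020; Kim *et al.*, 2021]. We know of no earlier connection between bonds and causal discovery.

## 2 Preliminaries

Throughout, $G$ is a connected simple graph on a set $V$ of $n\ge3$ variables, each with domain $[B]$, where $B\geq 2$. A disconnected super-structure can be handled one component at a time. We write $N_G(v)$ for the set of neighbors of $v$, and $A-v$ for $A\setminus\{v\}$.

A *causal graph* $D$ is an acyclic directed mixed graph on $V$. It has arcs $u\to v$, which form no directed cycle, and bidirected edges $u\leftrightarrow v$, which represent hidden common causes. A pair may carry both. We say that $D$ is *over* $G$ if all pairs adjacent in $D$ are adjacent in $G$. The set $\mathrm{An}(A)$ consists of $A$ and all vertices with a directed path to $A$.

**Separation.** An inner occurrence of a vertex on a walk is a *collider* if both incident edges have an arrowhead there. A walk between distinct $x,y\notin Z$ is *open given* $Z$ if its colliders lie in $Z$ and its other inner occurrences do not. All vertices of such a walk lie in $\mathrm{An}(\{x,y\}\cup Z)$. If there is no open walk, then $Z$ is an *m-separating set*, or simply a *separating set*, and we write $x\perp y\mid Z$. Without bidirected edges, this is d-separation. A pair is *separable* if it has a separating set. Minimality of sets always refers to inclusion.

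A *collider path* is a path all of whose inner vertices are colliders; a single edge qualifies. A collider walk between distinct vertices can be shortened to a collider path. The *augmented graph* $D^a$ is the undirected graph that joins the ends of every collider path of $D$. We use two standard facts.

**(F1)** [Richardson, 2003] We have $x\perp y\mid Z$ if and only if $Z$ is an $x$–$y$ vertex separator in $D[\mathrm{An}(\{x,y\}\cup Z)]^a$.

**(F2)** [Richardson and Spirtes, 2002] For $H\subseteq V$, define the *maximal ancestral graph* $M_H$ on $H$ as follows. Two vertices $u,v$ are joined, by a single edge, if no subset of $H$ separates them in $D$. This edge has an arrowhead at $v$ exactly if $v$ is not an ancestor of $u$ in $D$. Then $M_H$ is an acyclic directed mixed graph, and it has the same separations among $H$ as $D$.

**Oracles and the Learning Task.** The data come from a distribution whose conditional independences are exactly the separations of an unknown causal graph $D$ over $G$. This is the usual assumption of the Markov and faithfulness conditions. A *query* asks whether $u$ and $v$ are independent under one specified assignment to a set $Z$. A *test* decides whether $u\perp v\mid Z$, at a cost of $B^{|Z|}$ queries. In both cases, $|Z|$ is the *order*.

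*Causal discovery* is the task of finding all separable pairs, together with a separating set for each. From this output, the orientation phase of FCI derives the Markov equivalence class without further queries [Zhang, 2008]. Our lower bounds hold even if only the separable pairs have to be reported.

**Bonds.** Let $\beta(G)$ be the size of a largest bond. Then $\rho\le\beta\le\rho^2$, since a connected simple graph with $r+1$ vertices has at most $r^2$ edges. Furthermore, $\beta(G)\ge t$ if and only if $G$ has a $\theta_t$ minor [Kim *et al.*, 2021]. Any two disjoint nonempty connected vertex sets extend to the two sides of a bond: repeatedly add an unassigned vertex to a side in which it has a neighbor.

## 3 Characterizing Small m-Separating Sets

We begin with a known fact [Tian *et al.*, 1998; van der Zander *et al.*, 2019], in the form in which we need it.

**Lemma 1.** *Suppose that $x\perp y\mid Z$ and that no set $Z-z$ with $z\in Z$ separates $x$ and $y$. Let $W=\mathrm{An}(\{x,y\})$. Then $Z\subseteq W$, and $Z$ is both a minimal $x$–$y$ vertex separator of $D[W]^a$ and a minimal separating set.*

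*Proof.* If $Z\not\subseteq W$, let $z$ be the last vertex of $Z\setminus W$ in a topological order. The graph that (F1) associates with $Z-z$ does not contain $z$, and it is a subgraph of the one associated with $Z$. Hence $Z-z$ separates $x$ and $y$, a contradiction. For subsets of $W$, (F1) identifies separation with vertex separation in $D[W]^a$, which is preserved under taking supersets. The remaining claims follow. □

The next lemma assigns to each member of a minimal separating set its own edge in a common bond.

**Lemma 2.** *Every minimal separating set $Z$ in a causal graph $D$ over $G$ satisfies $|Z|\le k(G)$.*

*Proof.* Clearly $|Z|\le n-2$. Let $Z$ separate $x$ and $y$, let $W=\mathrm{An}(\{x,y\})$, and let $\Gamma=D[W]^a$. All collider paths in this proof are taken in $D[W]$. Let $K_1$ and $K_2$ be the components of $\Gamma-Z$ containing $x$ and $y$. By Lemma 1, each vertex of $Z$ has a $\Gamma$-neighbor in both. For $i=1,2$, define
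$$L_i=K_i\cup\{z\in Z:\text{some collider path from }K_i\text{ ends with an arrowhead at }z\}.$$

Consider a collider path that starts in $K_i$. Each of its inner vertices is adjacent in $\Gamma$ to the starting vertex and is reached with an arrowhead, so it lies in $L_i$. Consequently, $G[L_i]$ is connected. A common vertex of $L_1$ and $L_2$ would give a collider walk, and hence an edge of $\Gamma$, between $K_1$ and $K_2$. So $L_1$ and $L_2$ are disjoint, and they extend to the sides $V_1\supseteq L_1$ and $V_2\supseteq L_2$ of a bond.

Let $z\in Z\cap V_1$, and take a collider path from $K_2$ to $z$. Its penultimate vertex $w$ lies in $L_2$. Since $z\notin L_2$, its last edge is the arc $z\to w$. Arguing symmetrically for $Z\cap V_2$, we choose for each $z\in Z$ one arc with tail $z$ that crosses the bond.

The chosen arcs have distinct tails. Any cycle formed by them, including one of length two, would therefore be a directed cycle. As $D$ is acyclic, they form a forest with $|Z|$ edges, and so $|Z|\le\rho(G)$. □

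The matching construction will be used again in Section 4.

**Lemma 3.** *There are a bond of $G$ with sides $V_1,V_2$, a causal graph $D$ over $G$, a set $S$ of size $k(G)$, and vertices $x\in V_1\setminus S$ and $y\in V_2\setminus S$ such that:*

1. *the bidirected edges of $D$ form spanning trees of $G[V_1]$ and $G[V_2]$;*
2. *$\mathrm{An}(\{x\})=V$, and $x$ has a $G$-neighbor $x'\in V_2$;*
3. *$D^a$ is the union of two cliques, on $V_1\cup S$ and on $V_2\cup S$.*

*Proof.* Take a bond containing a forest with $\rho(G)$ edges, and extend this forest to a spanning tree $T$ of $G$. If all $n-1$ edges of $T$ lie in the bond, exchange one of them for an edge inside a side. Now $T$ has exactly $k(G)\geq 1$ edges in the bond and at least one edge outside it. Hence $T$ contains a path $x,x',y$ such that $xx'$ is in the bond and $x'y$ is not. Name the sides so that $x\in V_1$ and $x',y\in V_2$.

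Orient $T$ towards $x$, and add a bidirected spanning tree on each side. Let $S$ be the set of tails of the arcs that cross the bond. Each vertex has at most one outgoing arc, so $|S|=k(G)$. Also $x,y\notin S$, and the first two properties hold.

Every vertex of $S\setminus V_i$ has an arc into $V_i$, so the bidirected tree on $V_i$ provides a collider path between any two vertices of $V_i\cup S$. Conversely, a collider path that crosses the bond uses an arc with its tail in $S$, and that tail must be an end of the path. This proves the third property. □

By (F1), the separating sets for $x$ and $y$ in this graph are exactly the supersets of $S$ in $V\setminus\{x,y\}$. Together with Lemma 2, this answers Q1.

**Theorem 4.** *Over all causal graphs over $G$ and all their separable pairs, the largest size of a smallest separating set is exactly $k(G)$. The same holds for the largest size of a minimal separating set.*

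Lemma 3 uses pairs that carry both an arc and a bidirected edge. The role of the bond rank does not depend on this feature: it also appears when some vertices of an ordinary acyclic digraph cannot be measured.

**Proposition 5.** *There are an acyclic digraph over $G$, a set $O\subseteq V$ and vertices $x,y\in O$ such that exactly one subset of $O$ d-separates $x$ and $y$, and this subset has size at least $(\rho(G)-3)/4$.*

*Proof.* Some bond touches at least $\rho+1$ vertices, at least half of which lie in one side, say $V_2$. Two-color a spanning tree $T_2$ of $G[V_2]$ to obtain a set $I$ of at least $(\rho+1)/4$ touched vertices that is independent in $T_2$. Pick $y\in I$ and $x\in V_1$, and let $O=I\cup\{x\}$.

Orient a spanning tree of $G[V_1]$ towards $x$. Orient each component of $T_2-I$ away from an arbitrary root, and orient the other edges of $T_2$ into $I$. Finally, give each vertex of $I-y$ one arc into $V_1$.

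Every walk from $y$ to $x$ uses one of these last arcs, so $I-y$ separates $x$ and $y$. For $Z\subsetneq I-y$, follow $T_2$ from $y$ to a nearest vertex of $(I-y)\setminus Z$, and continue along a directed path to $x$. This path is open given $Z$. □

By Lemma 2, Proposition 5 is tight up to a constant factor.

## 4 Limits of Tractability under Hidden Confounding

We now show that no algorithm can avoid the set $S$ of Lemma 3, or even skip one of its assignments. The sign variables in the proof adapt the parity constructions on bidirected trees of Shpitser and Pearl [2006] and Evans [2021].

**Theorem 6.** *For every $G$, every deterministic algorithm for causal discovery over $G$ makes, on some input, at least $B^{k(G)}$ queries of order at least $k(G)$. This holds even for positive distributions generated by Bayesian networks with one hidden variable per bidirected edge.*

*Proof.* Take $D,S,x,x',y$ from Lemma 3, and let $D'$ be $D$ with the additional edge $x\leftrightarrow x'$. The bidirected edges of $D'$ form a spanning tree $T'$ of $G$, so $(D')^a$ is complete.

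Say that a triple $(u,v,Z)$ *involves* $x$ if $x\in\{u,v\}\cup Z$. Since $x$ has no children, (F1) shows that $D$ and $D'$ agree on triples that do not involve $x$. A triple that involves $x$ is never separated in $D'$, and it is separated in $D$ only if $S\subseteq Z$. In particular, $x$ and $y$ are separable in $D$ but not in $D'$.

*A distribution for $D$.* Replace each bidirected edge of $D$ by a binary hidden parent of its ends. Fix a triple $(u,v,Z)$ that is not separated, and an assignment $\zeta$ to $Z$. Independence under $\zeta$ means that the matrix with entries $P(u=i,v=j,Z=\zeta)$ has rank at most one. This is a polynomial condition on the conditional probability tables.

The condition does not hold identically. Indeed, a faithful distribution exists [Meek, 1995], it exhibits dependence under some assignment, and we may rename values to make that assignment $\zeta$. We can therefore choose positive tables $p_w$ that violate all these finitely many conditions. In the resulting distribution $P$ on $V$, each non-separated triple is dependent under *every* assignment.

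*Distributions for $D'$.* Fix an assignment $a$ to $V-x$ and a nowhere-zero function $\chi:[B]\to\mathbb R$ whose values sum to zero. Give each edge $e$ of $T'$ an independent uniform sign $\xi_e\in\{-1,1\}$, as part of its hidden variable. Writing $\alpha$ for an assignment to $V$, replace the table of each $w\in V$ by
$$p_w(\alpha_w\mid\cdot)+\varepsilon\,\chi(\alpha_w)\,\mathbf 1[\alpha\text{ agrees with }a\text{ on the parents of }w\text{ in }D]\prod_{e\in T':\,w\in e}\xi_e .$$
For small $\varepsilon>0$, these are positive probability tables of a network for $D'$.

Expand the product of the tables, and consider the term that takes the second summand exactly for $w\in J$. It contains $\xi_e$ to the first power for each edge $e$ of $T'$ leaving $J$. Averaging over the signs thus removes all terms except those with $J=\emptyset$ and $J=V$. Since every vertex other than $x$ is a parent, the observed distribution is
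$$P_a(\alpha)=P(\alpha)+\delta\,\chi(\alpha_x)\,\mathbf 1[\alpha_{V-x}=a],\qquad \delta=\varepsilon^n\prod_{w\ne x}\chi(a_w)\neq0 .$$

*Comparing the answers.* The distributions $P$ and $P_a$ have the same marginal on $V-x$. For small $\varepsilon$, every query answered "dependent" under $P$ has the same answer under $P_a$. It remains to consider a triple $(u,v,Z)$ that involves $x$ and is separated in $D$, so that $S\subseteq Z$. Under $P$, its matrices are positive and have rank one. If $\zeta$ disagrees with $a$ on $Z-x$, the matrix is unchanged under $P_a$. Otherwise, there are two cases.

- If $x\in Z$, exactly one entry changes.
- If $x\in\{u,v\}$, one row or column changes by $\delta\chi$, which is not proportional to a positive vector.

In both cases the rank becomes two. Hence $P_a$ is faithful to $D'$, and a query distinguishes it from $P$ only if it conditions on all of $S$ with the values $a_S$.

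Run the algorithm on $P$. The correct outputs for $P$ and $P_a$ differ, so it must make such a query for each of the $B^{k(G)}$ possible values of $a_S$. □

Theorem 4 shows that $\mathcal O(n^{k+2})$ tests of order at most $k=k(G)$ suffice, by exhaustive search. Before improving on this, we identify two nearby settings in which the exponent must grow with $k$. The first proof hides a single independence, in the spirit of the lower bounds of Mokhtarian *et al.* [2024] and Franquesa Monés *et al.* [2026].

**Proposition 7.** *Let $2\le k<n$. Suppose that an algorithm is promised that some super-structure of bond rank at most $k$ exists, but is not given one. Then it needs at least $\binom nk$ tests.*

*Proof.* Choose vertices $x,y$ and a set $S$ of $k-2$ other vertices, and call the remaining vertices $t_1,\dots,t_{n-k}$. Make $S$ an acyclic tournament with arcs to $x$ and to $y$ from all its vertices. Add arcs from all of $S\cup\{x,y\}$ to $t_1$, and add both $t_i\to t_{i+1}$ and $t_i\leftrightarrow t_{i+1}$ for $1\le i<n-k$.

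In the underlying graph, every bond is a single edge or lies within the $k+1$ vertices $S\cup\{x,y,t_1\}$. The bond rank is therefore at most $k$. By (F1), the only separation is $x\perp y\mid S$. On the other hand, a directed Hamiltonian path with a bidirected edge parallel to each arc satisfies the promise and has no separation. On that input, the algorithm must test every triple $(x,y,S)$. □

In the second setting, the super-structure is known, but the sample is selected according to a variable $\sigma$ with a single parent $t\in V$. Each test then decides whether $u\perp v\mid Z\cup\{\sigma\}$, and (F1) applies with $\mathrm{An}(\{u,v,t\}\cup Z)$. The proofs of Lemmas 1 and 2 go through with $W=\mathrm{An}(\{x,y,t\})$, so minimal separating sets still have size at most $k(G)$. Finding them, however, is expensive.

**Proposition 8.** *For all $k\ge2$ and $\ell\geq1$, there is a super-structure with $n=k\ell+2$ vertices and bond rank at most $k$ on which, with one selection variable, every algorithm using tests of order at most $m$ needs at least $((n-2)/m)^k$ tests. Consequently, for fixed $k$, the worst-case total cost of the tests of any algorithm is at least $n^{k-o(1)}$.*

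*Proof.* Join two vertices $x,y$ by $k$ internally disjoint paths, each with $\ell$ inner vertices. This graph has $n+k-2$ edges. At least $n-2$ of them lie inside the sides of any bond, so bonds have at most $k$ edges.

Let $D_0$ direct all paths from $y$ to $x$, with a bidirected edge parallel to each arc, and let $x$ be the parent of $\sigma$. Every vertex is an ancestor of $x$ and $D_0^a$ is complete, so no test succeeds. For a set $S$ containing one inner vertex of each path, obtain $D_S$ by deleting the bidirected edges parallel to the arcs leaving $S$. As in Lemma 3, $D_S^a$ is the union of two cliques meeting in $S$. So $S$ separates $x$ and $y$, and every successful test conditions on a superset of $S$.

There are $\ell^k$ choices of $S$, and a set of size at most $m$ contains at most $(m/k)^k$ of them. On input $D_0$, the algorithm must cover every choice, which proves the first claim. For the second, either some test has order above $k\log_2 n$ and costs more than $n^k$, or the first claim applies with $m=k\log_2n$. □

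## 5 Utilizing Bonds for a Fixed-Parameter Algorithm

In this section, $k=k(G)$. To separate $x$ from $y$, our algorithm guesses only a small connected piece of the causal graph around $y$. It computes the rest of a separating set from earlier results, without consulting the oracle. We first bound the number of guesses.

Fix an ordered pair $(x,y)$. For a set $C\subseteq V-x$, let $K_C$ be the vertex set of the component of $G-C$ containing $x$. Let $\partial C$ be the set of vertices of $K_C-x$ that have a neighbor in $C$. We call $C$ *exposed* if $y\in C$, the graph $G[C]$ is connected, and every vertex of $C-y$ has a neighbor in $K_C$.

The following count resembles the bound of Fomin and Villanger [2012] on connected sets with few neighbors, and its proof uses random separation [Cai *et al.*, 2006]. Here only the neighbors that face $x$ are taken into account.

**Lemma 9.** *Every exposed set $C$ satisfies $|C-y|\le k$ and $|\partial C|\le k$. There are at most $4^k$ exposed sets, and they can be listed in time $4^kn^{\mathcal O(1)}$.*

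*Proof.* Each component of $G-C$ has a neighbor in the connected set $C$, so $K_C$ and $V\setminus K_C$ are the sides of a bond. Choosing one bond edge at each vertex of $C-y$ gives a forest, and so does choosing one at each vertex of $\partial C$. Both sets avoid $x$ and $y$, so both have size at most $k$.

Color $y$ red and $x$ blue, and color all other vertices red or blue independently and uniformly. Let $E_C$ be the event that $C$ is red and $\partial C$ is blue. It has probability at least $4^{-k}$. Under $E_C$, the red component $L$ of $y$ contains $C$ and avoids $K_C$. So $K_C$ is the component of $x$ in $G-L$, and $C$ consists of $y$ and the outside neighbors of $K_C$. The coloring thus determines $C$. The events $E_C$ are therefore disjoint, and there are at most $4^k$ of them.

If $C\ne\{y\}$ is exposed, then deleting a leaf other than $y$ from a spanning tree of $G[C]$ leaves an exposed set. Hence all exposed sets are found by starting from $\{y\}$ and adding one vertex at a time. □

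The algorithm keeps a table in which some separable pairs are *recorded*, each with a minimal separating set $\mathrm{sep}(u,v)$. A set $H$ is *closed* if it contains $\mathrm{sep}(u,v)$ for all recorded pairs $u,v\in H$. The *closure* of a set is its smallest closed superset; this is the hierarchy of Claassen *et al.* [2013].

For a closed set $H$, we compute an undirected graph $F_H$ as follows. Let $U_H$ be the graph of unrecorded pairs in $H$. We mark triples of consecutive vertices of $U_H$, identifying a triple with its reverse, by applying this rule exhaustively:

> Let $v_0,\dots,v_m$ be a walk in $U_H$ whose ends form a recorded pair. If $v_1,\dots,v_{m-2}$ lie in $\mathrm{sep}(v_0,v_m)$, the triples centered at them are marked, and $v_{m-1}\notin\mathrm{sep}(v_0,v_m)$, then mark $(v_{m-2},v_{m-1},v_m)$.

Two distinct vertices are adjacent in $F_H$ if some walk between them in $U_H$ has all its triples marked. Both steps are reachability problems on ordered pairs of vertices, so they take polynomial time. The next lemma is an algorithmic form of the theory of colliders with order of Ali *et al.* [2009]; we include a proof.

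**Lemma 10.** *If $H$ is closed and all separable pairs in $H$ are recorded, then $M_H=M_V[H]$ and $F_H=M_H^a$.*

*Proof.* Every separable pair in $H$ has a separating set inside $H$. So $M_H=M_V[H]$, and $U_H$ is the underlying graph of $M_H$. We work in $M_H$ from now on. By induction, each marked triple is a collider, since otherwise the walk in the rule would be open given $\mathrm{sep}(v_0,v_m)$. Hence $F_H\subseteq M_H^a$.

For the converse, we use two properties. The first follows from the definition of arrowheads in (F2), and the second from (F1) and (F2).

- (a) If the edge $uv$ has an arrowhead at $v$, and $v\to w$, then any edge between $u$ and $w$ has an arrowhead at $w$.
- (b) If every inner vertex of a collider path is a parent of one of its ends, then the ends are adjacent.

Let $v_0,\dots,v_m$ be a shortest collider path between two vertices. Call an inner index $i$ marked if $(v_{i-1},v_i,v_{i+1})$ is marked, and suppose that some $i$ is unmarked. If $v_{i-1}$ and $v_{i+1}$ were non-adjacent, their separating set would omit the collider $v_i$, and the rule would mark $i$. So they are adjacent. Their edge does not yield a shorter collider path, so exactly one of the following holds:

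- $i$ is *left*: $i\geq2$ and $v_{i-1}\to v_{i+1}$;
- $i$ is *right*: $i\le m-2$ and $v_{i+1}\to v_{i-1}$.

Suppose that $i$ is left. Choose the least $j\geq0$ such that $v_{j+1},\dots,v_{i-1}$ are all parents of $v_{i+1}$. An edge between $v_j$ and $v_{i+1}$ would have an arrowhead at $v_{i+1}$ by (a), and it would be bidirected unless $j=0$. It would thus yield a shorter collider path. So this pair is non-adjacent and has a recorded set $Z$.

Successively for $t=j+1,\dots,i-1$, we get $v_t\in Z$, because otherwise $v_j,\dots,v_t,v_{i+1}$ would be open. Then $v_i\notin Z$, because otherwise $v_j,\dots,v_i,v_{i+1}$ would be open. Since $i$ is unmarked, one of $j+1,\dots,i-1$ must be unmarked. Therefore a left index $i$ has a nearest unmarked index $h<i$, and $v_h,\dots,v_{i-1}$ are parents of $v_{i+1}$. The symmetric statement holds for right indices.

The first unmarked index is thus right, and the last is left. Hence there are unmarked indices $h<i$, with none between them, such that $h$ is right and $i$ is left. Then $v_h,\dots,v_{i-1}$ are parents of $v_{i+1}$, and $v_{h+1},\dots,v_i$ are parents of $v_{h-1}$. By (b), $v_{h-1}$ and $v_{i+1}$ are adjacent. Applying (a) in both directions shows that their edge is bidirected. This yields a shorter collider path, a contradiction. □

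**The FCI$_{\text{bond}}$ Algorithm.** Start with an empty table and perform $n$ rounds. In each round, go through all ordered pairs $(x,y)$, all exposed sets $C$ for $(x,y)$, and all subsets $Q\subseteq\partial C$. If the pair is still unrecorded, do the following.

1. Let $R=(C-y)\cup Q$, and let $H$ be the closure of $R\cup\{x\}$. If $y\in H$, discard this choice.
2. Obtain $F^+$ from $F_H$ by adding the vertex $y$ with neighborhood $R$.
3. Compute a minimal $x$–$y$ vertex separator $Z$ of $F^+$ contained in $N_{F^+}(x)$. One exists because $x\notin R$.
4. If $|Z|\le k$, test whether $x\perp y\mid Z$. If so, use further tests to delete single vertices from $Z$ for as long as independence persists, and record the result as $\mathrm{sep}(x,y)$.

By Lemma 1, every recorded set is a minimal separating set, even if it arose from a wrong guess. It remains to show that some guess succeeds.

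**Lemma 11.** *Let $x,y$ be separable with $y\notin\mathrm{An}(\{x\})$, and let $W=\mathrm{An}(\{x,y\})$. There are an exposed set $C$ and a set $Q\subseteq\partial C$ with the following property. Whenever all separable pairs in $W-y$ are recorded, Steps 1–3 produce a separating set for $x$ and $y$ of size at most $k$.*

*Proof.* Let $\Gamma=D[W]^a$. By (F1), $x$ and $y$ are non-adjacent in $\Gamma$. The vertex $y$ has no child in $W$, so $W-y$ is closed under taking ancestors.

*The guess.* Let $C$ be the set of vertices reachable from $y$ along bidirected edges within $\{y\}\cup N_\Gamma(x)$. Then:

$(*)$ No collider path of $D[W]$ from $x$ ends with an arrowhead at a vertex of $C$.

Indeed, such a path would extend to a collider walk from $x$ to $y$. Each $c\in C-y$ is joined to $x$ by a collider path of $D[W]$, and by $(*)$ the inner vertices of this path avoid $C$. So $c$ has a neighbor in $K_C$, and $C$ is exposed.

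Let $Q$ consist of those $q\in\partial C\cap W$ for which $D$ has an edge between $q$ and some $c\in C$ with an arrowhead at $c$. Then $R\subseteq N_\Gamma(y)$. The set $R\cup\{x\}$ lies in $W-y$, and by Lemma 1 so does its closure $H$. Thus the choice is not discarded, and Lemma 10 applies to $H$.

**Claim 1.** $F^+$ is a subgraph of $\Gamma$.

We have already seen this for the edges at $y$. An edge $uv$ of $F_H$ comes from a collider path of $M_V[H]$. This path is open in $M_V$ given $W\setminus\{u,v\}$. By (F2), that set does not separate $u$ and $v$ in $D$, so $uv$ is an edge of $\Gamma$ by (F1).

**Claim 2.** $x\perp y\mid Z$.

For each $r\in R\setminus Z$, the set $Z$ is an $x$–$r$ vertex separator of $F_H=M_H^a$. By (F1) applied to $M_H$, and then by (F2), we have $x\perp r\mid Z$ in $D$.

Suppose that $D$ has a walk from $x$ to $y$ that is open given $Z$. It stays in $W$, since $Z\subseteq W$. It avoids $R\setminus Z$, since an initial segment ending there would be open. So every vertex of $R$ on the walk lies in $Z$ and is a collider.

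Let $c$ be the first vertex of the walk in $C$, and let $q\in K_C$ be its predecessor. Their edge has an arrowhead at $c$: either $c\in R$ is a collider, or $c=y$ has no child in $W$. By $(*)$ we have $q\ne x$, and so $q\in Q$. Therefore $q$ lies in $Z$ and is a collider, which makes the edge bidirected. But $Z\subseteq N_\Gamma(x)$ by Claim 1, so the definition of $C$ gives $q\in C$. This contradiction proves Claim 2.

Finally, no proper subset of $Z$ is an $x$–$y$ vertex separator of $F^+$. By Claim 1, the same is true in $\Gamma$. By (F1), $Z$ is thus a minimal separating set, and Lemma 2 gives $|Z|\le k$. □

**Theorem 12.** *Given $G$ and $k=k(G)$, the algorithm FCI$_{\text{bond}}$ solves causal discovery over $G$ with $\mathcal O(8^kn^3)$ tests, each of order at most $k$. It makes $\mathcal O((8B)^kn^3)$ queries and runs in time $(8B)^kn^{\mathcal O(1)}$.*

*Proof.* We claim that after round $i$, every separable pair with $|\mathrm{An}(\{x,y\})|\le i$ is recorded. This is vacuous for $i=0$. For the inductive step, name the pair so that $y\notin \mathrm{An}(\{x\})$, and let $W=\mathrm{An}(\{x,y\})$. Every pair in $W-y$ has at most $i-1$ ancestors. All separable pairs in $W-y$ are therefore recorded before round $i$, and Lemma 11 completes the step. After $n$ rounds, exactly the separable pairs are recorded.

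By Lemma 9, there are at most $4^k\cdot2^k$ choices of $(C,Q)$ for each ordered pair and round. Each takes polynomial time and at most one test, apart from the deletions in Step 4. Those add at most $k^2$ tests per recorded pair. □

Any upper bound on $k(G)$ may be used in place of $k$. The exact value can also be computed in fixed-parameter time, without queries. Indeed, a $K_{2,t}$ minor forces $\rho\ge t$, and graphs without such a minor have treewidth at most $2t-2$ [Bodlaender *et al.*, 1997]. Maximizing a forest within a bond is a monadic second-order optimization problem, and is therefore fixed-parameter tractable in the treewidth [Arnborg *et al.*, 1991].

Combining Theorems 4, 6 and 12 with $\rho\le\beta\le\rho^2$ gives the classification.

**Corollary 13.** *For a class of connected super-structures with hidden confounding, the following are equivalent:*

1. *all separable pairs have separating sets of bounded size;*
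2. *causal discovery is possible with queries of bounded order;*
3. *the class excludes some $\theta_t$ as a minor.*

*Moreover, for fixed $B$, polynomially many queries suffice if and only if $\rho(G)=\mathcal O(\log n)$ on the class.*

## 6 Concluding Remarks

With hidden confounders, the bond rank determines exactly how many variables an algorithm must condition on, and it determines the query complexity up to a polynomial. Both statements hold for each super-structure individually.

Two questions remain. First, our bounds on the number of queries differ by a factor of $\mathcal O(8^kn^3)$. On complete super-structures, the construction of Proposition 7 with sets $S$ of all sizes shows that $2^k$ tests are necessary. We do not know whether $2^kn^{\mathcal O(1)}$ tests of order at most $k$ always suffice. Second, an expert might promise that the maximal ancestral graph itself lies over $G$. Our algorithm applies unchanged, but Theorem 6 does not, and the exact threshold under this promise is open.
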